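# Low Rank Boundary Corrections for Multivariate Smoothing Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eubank and Speckman (1991) removed the boundary bias of a univariate smoothing spline of order $m$ with $2m$ extra regressors. We study such corrections for thin plate splines in $d$ variables. The errors are normal, the design is drawn from a compactly supported distribution that is not purely singular, and risk is the maximum, over a Sobolev ball of order $s$, of the mean squared error at the design points. We find the exact bias and variance constants of the best correction whose rank is negligible beside the degrees of freedom of the spline. For $m<s\le 2m$, such a correction can yield the minimax rate if and only if the design density is essentially bounded away from zero on the set where it is positive, whatever the shape of that set. For a smooth domain in dimension $d\ge2$, a density bounded above and below, and $m+\frac12<s\le2m$, we find the order of the best risk at every rank. The number of regressors needed for the minimax rate is then of exact order $n^{(d-1)/(2s+d)}$. We also show that a spline of fixed order, after weighting, filtering, correction and tuning by generalized cross-validation, attains the exact minimax constant for every $s\ge m$.

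*Key Words and Phrases:* Thin plate spline, boundary correction, minimax risk, generalized cross-validation.

## 1. Introduction

A univariate smoothing spline of order $m$ can make full use of $2m$ derivatives of the regression function only when that function satisfies the natural boundary conditions (Rice and Rosenblatt 1983). Eubank and Speckman (1991) disposed of these conditions by adding one regressor for each of them. Kim (1998) gave a linear time algorithm for the resulting estimator and found its exact risk for $m=1$ and an equally spaced design.

In several variables there is a continuum of boundary conditions, and the design region may be unknown and irregular. It is then unclear whether a small number of regressors can help at all. This paper determines when they do and, for smooth domains, how many are needed.

Suppose that
$$y_i=\mu(t_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
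The $t_i$ are independent with distribution $P$ on $[0,1]^d$, and the $\epsilon_i$ are independent $N(0,\sigma^2)$ errors, independent of the design. Let $p$ be the density of the absolutely continuous part of $P$. Our only standing assumption on $P$ is that $\int p>0$. Write $p_*$ for the essential infimum of $p$ on $\{p>0\}$.

We identify a function with its vector of values at the design points when convenient, and put
$$\|f\|_n^2=\frac1n\sum_i f(t_i)^2,\qquad |f|_s^2=(2\pi)^{-d}\int|\xi|^{2s}|\hat f(\xi)|^2d\xi,\qquad \|f\|_{H^s}^2=|f|_0^2+|f|_s^2 .$$
For an integer $m$, $|f|_m^2=\int_{\mathbb R^d}|\nabla^mf|^2$, and we denote the associated bilinear form by $\langle\cdot,\cdot\rangle_m$. The thin plate smoothing spline of integer order $m>d/2$ minimizes
$$\|y-f\|_n^2+\lambda|f|_m^2,\qquad \lambda=h^{2m}, \tag{2}$$
over functions with square integrable $m$th derivatives. Its fitted values are $S_\lambda y$, where $S_\lambda$ is symmetric. The eigenvalues of $S_\lambda$ lie in $[0,1]$ and are nonincreasing in $\lambda$, and its eigenvectors do not depend on $\lambda$.

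For real $s\ge m$ and $M>0$, the risk of an estimator will be
$$R(\hat\mu)=\sup_{\|\mu\|_{H^s}\le M}{\rm E}\big(\|\hat\mu-\mu\|_n^2\mid t_1,\dots,t_n\big). \tag{3}$$
No boundary conditions are imposed on $\mu$. We write $R(H)$ when $\hat\mu=Hy$. Statements in probability refer to the design.

Let $A$ be a symmetric smoother matrix with eigenvalues in $[0,1]$, and let $V\subset\mathbb R^n$ be the span of some extra regressors. The Eubank–Speckman estimator has hat matrix
$$H(A,V)=A+\Pi(I-A), \tag{4}$$
where $\Pi$ is the orthogonal projection onto $(I-A)V$. We call $\dim V$ the rank of the correction. Since $I-H=(I-\Pi)(I-A)$ and $H=(I-\Pi)A+\Pi$,
$$R(H(A,V))=\sup_{\|\mu\|_{H^s}\le M}\ \min_{v\in V}\|(I-A)(\mu-v)\|_n^2+\frac{\sigma^2}{n}\{{\rm tr}\,A^2+{\rm tr}\,\Pi(I-A^2)\}. \tag{5}$$
The last trace lies between $0$ and $\dim V$.

The spline has on the order of $h^{-d}$ degrees of freedom. A correction of comparable rank could do the estimation by itself, so the case of interest is *negligible rank*, $\dim V=o(h^{-d})$. We obtain three results.

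1. Theorem 1 gives the exact bias and variance constants of the best correction of negligible rank, for the spline and for weighted and filtered versions of it. It follows that, for $m<s\le 2m$, such a correction can bring the ordinary spline to the rate $n^{-2s/(2s+d)}$ if and only if $p_*>0$. The set $\{p>0\}$ need only be measurable, and $P$ may have a singular part.

2. Theorem 2 shows that weighting and filtering remove the restrictions $p_*>0$ and $s\le 2m$. For each fixed $m$, one estimator tuned by generalized cross-validation is asymptotically minimax, constant included, for all $s\ge m$, $M$ and $P$.

3. Theorem 3 gives the order of the best risk at every rank when $d\ge2$, $m+\frac12<s\le 2m$, and the design density is bounded above and below on a smooth domain. For example, when $m=d=2$ and $s=4$, the best risk with $r$ regressors has order $n^{-4/5}+n^{-5/7}(r+1)^{-6/7}$. In contrast with the univariate case, no fixed number of regressors improves the rate.

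Oehlert (1992) removed univariate boundary effects in another way, by relaxing the penalty. For thin plate splines, Utreras (1988) obtained the optimal rate at $s=m$ for quasi-uniform designs on Lipschitz domains, and Bach (2026) did so for a low rank version. In interpolation, extra smoothness gains half an order (Johnson 2001; Löhndorf and Melenk 2017), while further gains depend on boundary conditions (Karvonen, Santin and Wenzel 2025). Hangelbroek (2017) recovered the full approximation order for specially placed centres. Bühlmann and Yu (2003) and Cornillon, Hengartner and Matzner-Løber (2011) studied iterated splines as a means of exploiting smoothness above $m$. We know of no earlier bounds on the rank needed in (4) for $d\ge2$.

The minimax constant and filter used below go back to Pinsker (1980), Speckman (1985) and Nussbaum (1985). Golubev and Nussbaum (1992) and Efromovich (1996) gave adaptive univariate estimators, and Allard (2025) treated ellipsoids defined by the Dirichlet Laplacian of a bounded domain. What Theorem 2 adds is attainment with a spline of fixed order, without boundary conditions or regularity of the design.

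Our proofs use the adaptive partitions of Birman and Solomyak (1967), and our eigenvalue count is a random design form of their Weyl law (Birman and Solomyak 1980). Approximation up to small norm and small rank is the organizing idea of locally Toeplitz theory (Garoni and Serra-Capizzano 2017). A device close to (4) appears in numerical analysis as the AZ algorithm (Coppé et al. 2020).

Section 2 constructs the correction. Sections 3 and 4 treat arbitrary designs and smooth domains, respectively. The lemmas are collected in Section 5.

## 2. Construction and computation of the estimator

It is convenient to use the scaled variable $x=t/h$. Put $N=h^{-d}$, and let $\nu$ be the measure with mass $N/n$ at each $t_i/h$. In this variable (2) is proportional to $\|y-f\|_\nu^2+|f|_m^2$, where $\|\cdot\|_\nu$ is the $L^2(\nu)$ norm. A *grid cube* of side $\ell$ is a set $\ell(z+[0,1)^d)$ with $z\in\mathbb Z^d$.

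The correction depends on the design, on $h$, on integers $1\le j\le k$ and on a threshold $a\in[1/k,k]$. Set $\delta=2^{-k^2}$.

*Step 1.* Call a grid cube $B$ of side $\delta^{-2}$ a *block*, and let $p_B=\nu(B)/{\rm vol}(B)$. The block is *regular* if $a\le p_B\le k$ and
$$|\nu(\Delta)-p_B\delta^d|\le p_B\delta^{d+1} \tag{6}$$
for every grid cube $\Delta\subset B$ of side $\delta$.

*Step 2.* For each regular block take a smooth function $0\le\chi_B\le1$, supported in $B$, with $|D^\alpha\chi_B|\le C_\alpha\delta^{|\alpha|}$. It is to vanish within distance $1/\delta$ of the faces of $B$ and to equal one beyond distance $2/\delta$. The part of $B$ within $2/\delta$ of the faces is its *margin*, and occupies a fraction $O(\delta)$ of its volume. Put $\chi=\sum_B\chi_B$. Sums over $B$ always run over regular blocks.

*Step 3.* Let $\nu^+$ equal $k\nu$ on regular blocks and $\nu$ elsewhere, and put $\nu'=(1-\chi)^2\nu^+$. Start from the cube $[0,2^J)^d$ with $1/h<2^J\le2/h$. Split any cube $\Delta$ of side $\ell$ into $2^d$ equal cubes as long as
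$$\nu'(\Delta)\max(\ell^{1/j},\ell^{j})>1/j. \tag{7}$$
This ends in a finite partition $\mathcal P$.

*Step 4.* Let $V=V(h,j,k,a)$ be spanned by the functions
$$(1-\chi)1_\Delta q\quad(\Delta\in\mathcal P),\qquad\qquad \chi1_\Delta q\quad(\Delta\text{ a grid cube of side }2^k), \tag{8}$$
where $q$ runs over polynomials of degree less than $j$. Note that $V$ contains these polynomials themselves.

The first family in (8) resolves the places where the design is irregular, including its boundary. The second removes frequencies far below the bandwidth of the smoother.

We allow two modifications of the spline. For $0<\theta\le1$, let $\omega=p_B^{\theta-1}$ on each regular block and $\omega=1$ elsewhere, and put $\nu_\theta=\omega\nu$. Thus $\nu_\theta\le\nu^+$. Let $S^\omega$ be the smoother matrix for the criterion $\|y-f\|^2_{\nu_\theta}+|f|_m^2$. Regarding $\omega$ as a diagonal matrix, define
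$$T=\omega^{1/2}S^\omega\omega^{-1/2}.$$
This matrix is symmetric with eigenvalues in $[0,1]$, and $T=S_\lambda$ when $\theta=1$.

Next, a *filter* is a Hölder continuous function $F:[0,1]\to[0,1]$ with $F(z)=O(z)$ at zero. We use the smoother $F(T)$. The choice $F(z)=z$ gives the spline, and $F(z)=1-(1-z)^i$ gives its iterates. We shall also need
$$F_q(z)=\{1-(1/z-1)^q\}_+,\qquad q>0. \tag{9}$$

Given $r$ columns spanning $V$, the computation follows Kim (1998). One applies $I-F(T)$ to $y$ and to the columns, and carries out a least squares fit. Another $r$ applications give ${\rm tr}\,H-{\rm tr}\,F(T)$, which is needed for
$${\rm GCV}(H)=\frac{\|y-Hy\|_n^2}{(1-n^{-1}{\rm tr}\,H)^2}. \tag{10}$$
The remaining work is $O(nr^2)$. The scales in Steps 1–4 were chosen to simplify the proofs, and we make no claim about their performance in moderate samples.

## 3. Asymptotics for arbitrary designs

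For $s\ge m$, $m/s\le\theta\le1$ and a filter $F$, define
$$\beta=\sup_{u>0}u^{-s/m}\Big\{1-F\Big(\frac1{1+u}\Big)\Big\}^2,\qquad K_1=M^2\beta\,p_*^{\,1-\theta s/m},$$
$$K_2=\frac{\sigma^2}{(2\pi)^d}\int F\Big(\frac1{1+|\xi|^{2m}}\Big)^2d\xi\ \int p(t)^{\theta d/(2m)}dt .$$
Here $0^0=1$, and $K_1$ may be infinite. For $F(z)=z$, $\beta$ is finite exactly when $s\le2m$, and $\beta=1$ at $s=2m$.

**Theorem 1.** *Let $h=h_n\to0$ with $nh^d\to\infty$. There are nonrandom $j_n,k_n,a_n$, depending only on $P$ and $(h_n)$, such that $V_n=V(h,j_n,k_n,a_n)$ has dimension $o_P(h^{-d})$ and the following statements hold for all $m,s,M,\theta$ and $F$ as above.*

*(a) If $K_1<\infty$, then*
$$R\big(H(F(T),V_n)\big)=\Big(K_1h^{2s}+\frac{K_2}{nh^d}\Big)(1+o_P(1)).$$

*(b) For every $K<K_1$ there is $c>0$ such that, with probability tending to one,*
$$\inf_{\dim W\le ch^{-d}}R\big(H(F(T),W)\big)\ge Kh^{2s}+\frac{K_2+o_P(1)}{nh^d}.$$
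*The infimum is over all subspaces of $\mathbb R^n$ of the stated dimension.*

**Proof.** Take $j,k,a$ from Lemma 3. If $f(x)=\mu(hx)$, then
$$\|\mu\|_n^2=h^d\|f\|_\nu^2,\qquad \|\mu\|_{H^s}^2=h^{d-2s}\|f\|_{s,h}^2,\qquad\text{where }\ \|f\|_{s,h}^2=h^{2s}|f|_0^2+|f|_s^2 .$$

Let $L=4^k$. A *mode* is a pair $(B,\xi)$ with $B$ regular, $\xi\in2\pi\delta^2\mathbb Z^d$ and $1/L\le|\xi|\le2L$. Let $\mathcal G$ be the space of families $g=(g_B)$ of real trigonometric polynomials with these frequencies. Put
$$Ug=\sum_B\chi_Bg_B,\qquad \|g\|_\theta^2=\sum_Bp_B^\theta\int_Bg_B^2,\qquad [g]_s^2=\sum_B\int_B(|D|^sg_B)^2, \tag{11}$$
where $|D|^s$ is the Fourier multiplier $|\xi|^s$. Let $\Lambda$ multiply the coefficient of the mode $(B,\xi)$ by $1/(1+u)$, where $u=|\xi|^{2m}/p_B^\theta$. The proof rests on two facts: modulo $V$, every smooth function is close to some $Ug$, and $T$ acts on $Ug$ almost as $\Lambda$ acts on $g$.

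We write $\tau_k$ for any quantity bounded by $C2^{Ck-ck^2}$, with constants depending only on $d,m,s,F$. The norms in (11) differ by at most fixed powers of $k$ and $L$, so a factor $\tau_k$ absorbs any change from one to another.

The forms $\|(I-F(\Lambda))g\|_1^2$ and $[g]_s^2$ are diagonal in the modes. Their ratio on $(B,\xi)$ is
$$p_B^{\,1-\theta s/m}\,u^{-s/m}\{1-F(1/(1+u))\}^2. \tag{12}$$

By Lemma 7, $\sigma^2{\rm tr}\,F(T)^2=(K_2+o_P(1))N$. This gives the variance term in both (a) and (b).

Suppose that $K_1<\infty$. For $f\in H^s$, Lemma 5 supplies $v\in V$ and $g\in\mathcal G$ with $[g]_s\le|f|_s$ and $\|f-v-Ug\|_\nu\le o(1)|f|_s$. By Lemma 6, Lemma 4(i) and (12),
$$\begin{aligned}\|(I-F(T))(f-v)\|_\nu&\le(1+\tau_k)\|(I-F(\Lambda))g\|_1+\tau_k[g]_s+o(1)|f|_s\\&\le\{(\beta a^{1-\theta s/m})^{1/2}+o(1)\}|f|_s ,\end{aligned}$$
uniformly in $f$. Since $a\to p_*$, the first term of (5) is at most $(K_1+o(1))h^{2s}$.

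For lower bounds we use a dimension count:

($*$) If $\|(I-A)\mu\|_n\ge b\|\mu\|_{H^s}$ on a space of functions of dimension greater than $\dim W$, then the first term of (5) for $H(A,W)$ is at least $M^2b^2$.

Indeed, that space contains a nonzero $\mu$ with $(I-A)\mu$ orthogonal to $(I-A)W$.

Given $K<K_1$, choose $0<\beta'<\beta$ and $p'>p_*$ with $M^2\beta'(p')^{1-\theta s/m}>K$. Choose an interval $(u_0,u_1]\subset(0,\infty)$ on which the function defining $\beta$ exceeds $\beta'$. Let $\mathcal A$ consist of the modes with $p_B\le p'$ and $u\in(u_0,u_1]$. The set $\{0<p<p'\}$ has positive volume. Hence Lemmas 3 and 4(iii) give a constant $c>0$ such that $|\mathcal A|\ge2cN$ with probability tending to one.

The operator $I-F(\Lambda)$ is invertible on the span of $\mathcal A$. Take the inverse image under it of the subspace in Lemma 4(ii). For $g$ in this inverse image, Lemma 6, (12) and Lemma 4(i) give
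$$\|(I-F(T))Ug\|_\nu\ge\{(\beta'(p')^{1-\theta s/m})^{1/2}-o(1)\}[g]_s\ge M^{-1}K^{1/2}\|Ug\|_{s,h}$$
for large $n$, where we may assume $K>0$. The functions $Ug$ therefore form a space of dimension greater than $cN$, and ($*$) proves (b). Together with the upper bound, (b) gives (a). ∎

For $d=m=\theta=1$, $F(z)=z$ and uniform $P$, the variance term is $\sigma^2/(4n\sqrt\lambda)$, in agreement with Kim (1998).

**Corollary 1.** *Let $m<s\le2m$. There exist $\lambda_n$ and subspaces $W_n$, possibly depending on the design, with*
$$\dim W_n=o_P(n^{d/(2s+d)})\qquad\text{and}\qquad R(H(S_{\lambda_n},W_n))=O_P(n^{-2s/(2s+d)})$$
*if and only if $p_*>0$.*

**Proof.** Sufficiency is Theorem 1(a) with $\theta=1$, $F(z)=z$ and $h=n^{-1/(2s+d)}$.

Suppose that $p_*=0$, so that $K_1=\infty$. Fix $\eta>0$ and put $h=\eta n^{-1/(2s+d)}$. For all $\lambda\le h^{2m}$, monotonicity of $S_\lambda$ makes the variance at least $(K_2+o_P(1))\eta^{-d}n^{-2s/(2s+d)}$. For all $\lambda\ge h^{2m}$ we have $\|(I-S_\lambda)\mu\|_n\ge\|(I-S_{h^{2m}})\mu\|_n$. The space used to prove (b) then makes the squared bias at least $Kh^{2s}$, with probability tending to one. Both $\eta$ and $K$ are arbitrary. ∎

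We next let the data choose the estimator. Fix $m$, and consider the matrices $H(F_q(T),V(h,j,k,a))$ with
$$h,\theta\in\{1/n,2/n,\dots,1\},\qquad 1\le j\le k\le n,\qquad a\in\{1/k,2/k,\dots,k\},$$
and with $q$ a ratio of two positive integers not exceeding $n$. Among those with ${\rm tr}\,H\le\sqrt n$, let $\hat H$ minimize (10). Take $\hat H=0$ if there is none. This rule uses no knowledge of $P$, $\sigma$, $s$ or $M$.

Let $\gamma_d$ be $(2\pi)^{-d}$ times the volume of the unit ball. Put $A_s=\gamma_d\int p^{d/(2s)}$ and
$$R_n^*=\Big\{\frac{(2s+d)M^2}{d}\Big\}^{d/(2s+d)}\Big\{\frac{s\sigma^2A_s}{(s+d)n}\Big\}^{2s/(2s+d)}. \tag{13}$$

**Theorem 2.** *For every $P$ with $\int p>0$, every real $s\ge m$ and every $M>0$,*
$$R(\hat Hy)=R_n^*(1+o_P(1))\qquad\text{and}\qquad\inf_{\hat\mu}R(\hat\mu)=R_n^*(1+o_P(1)),$$
*where the infimum is over all estimators.*

**Proof.** Define $h_*$ by $M^2h_*^{2s}=dR_n^*/(2s+d)$. Take grid values $h\sim h_*$ and $\theta_n$ with $|\theta_n-m/s|\le1/n$. The constants in Lemmas 4–6 are uniform in $\theta$, and $p_B^{\theta_n-m/s}\to1$ uniformly because $1/n\le p_B\le n$. Thus the proof of Theorem 1(a) applies to $\theta_n$, with the constants belonging to $\theta=m/s$.

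For rational $q\ge s/(2m)$, the filter $F_q$ has $\beta=1$, so $K_1=M^2$. As $q\downarrow s/(2m)$,
$$K_2\to\frac{\sigma^2}{(2\pi)^d}\int(1-|\xi|^s)_+^2d\xi\int p^{d/(2s)}=\frac{2s^2\sigma^2A_s}{(s+d)(2s+d)}.$$
With this limiting value, $K_2/(nh_*^d)=2sR_n^*/(2s+d)$. Hence, for any $\eta>0$, some candidate has risk at most $(1+\eta)R_n^*$ with probability tending to one. By Lemmas 3 and 7 its trace is $O_P(n^{d/(2s+d)})=o_P(\sqrt n)$. Lemma 9 now gives $R(\hat Hy)\le R_n^*(1+o_P(1))$.

For the lower bound, let $\kappa_1\le\kappa_2\le\cdots$ be the eigenvalues, relative to $\|\cdot\|_n^2$, of the quadratic form that assigns to a vector of function values the least $\|f\|_{H^s}^2$ of an interpolant. In the eigenvector coordinates $\vartheta_i$, the problem is a Gaussian sequence model with noise variance $\sigma^2/n$ and constraint $\sum\kappa_i\vartheta_i^2\le M^2$.

Apply Lemma 7(i) with $\theta=1$ and $h=h_*$ at finitely many values of $u$. For fixed $0<\eta<1$ it gives, with probability tending to one,
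$$\kappa_i\le(1+\eta)(i/A_s)^{2s/d}\qquad(\eta N\le i\le N/\eta).$$
Pinsker's (1980) theorem states that the minimax risk over the ellipsoid $\sum_{i\ge1}(1+\eta)(i/A_s)^{2s/d}\vartheta_i^2\le M^2$ is asymptotic to $(1+\eta)^{-d/(2s+d)}R_n^*$. On this ellipsoid, the coordinates outside $[\eta N,N/\eta]$ can be estimated with total risk at most
$$\eta N\sigma^2/n+M^2(\eta A_s/N)^{2s/d}\le C\eta R_n^*.$$
So the section spanned by the remaining coordinates has minimax risk at least $(1-C\eta-o(1))R_n^*$. That section is contained in our parameter set. Let $\eta\to0$. ∎

## 4. Asymptotics for smooth domains

Theorem 1 shows that a vanishing fraction of the degrees of freedom suffices. For a regular design region we can give the order of the number required.

**Theorem 3.** *Let $d\ge2$ and $m+\frac12<s\le2m$. Let $\Omega\subset[0,1]^d$ be a domain with $C^\infty$ boundary. Suppose that $P$ has a density that lies between two positive constants on $\Omega$ and vanishes elsewhere. Put*
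$$\psi_n(r)=n^{-\frac{2s}{2s+d}}+n^{-\frac{2m+1}{2m+1+d}}\,(r+1)^{-\frac{d(2s-2m-1)}{(d-1)(2m+1+d)}} .$$
*There are constants $0<c<C$ such that, for every nonrandom sequence of integers $r=r_n\ge0$, with probability tending to one,*
$$c\,\psi_n(r)\le\inf_{\lambda>0}\ \inf_{\dim V\le r}R(H(S_\lambda,V))\le C\,\psi_n(r).$$
*In particular, the minimax rate is attained if and only if $\liminf r_n\,n^{-(d-1)/(2s+d)}>0$.*

**Proof.** We use the original variable $t$. In each half of the proof we choose a length $\rho\in[n^{-1/(2s+d)},1]$ and define $h$ by
$$h^{2m+1}\rho^{2s-2m-1}=\frac1{nh^d}. \tag{14}$$
Then $n^{-1/(2m+1+d)}\le h\le n^{-1/(2s+d)}\le\rho$, so Lemma 8 applies at $h$ and at any fixed multiple of $h$. If $\rho\asymp\max\{(r+1)^{-1/(d-1)},n^{-1/(2s+d)}\}$, both sides of (14) have order $\psi_n(r)$. Put $\lambda=h^{2m}$ and
$$E_\lambda(v)=\|v\|_n^2+\lambda|v|_m^2,\qquad G_\lambda(f)=\sup_{E_\lambda(v)>0}\frac{\lambda\langle f,v\rangle_m^2}{E_\lambda(v)} . \tag{15}$$

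*Upper bound.* Whitney's construction (Stein 1970, Chapter VI), stopped at scale $\rho$, gives boundedly overlapping cubes $\Delta_i$ meeting $\overline\Omega$, with sides $\ell_i\asymp\max\{\rho,{\rm dist}(\Delta_i,\partial\Omega)\}$. It also gives smooth functions $\phi_i$ supported in $\Delta_i$, with $\sum\phi_i=1$ on $\overline\Omega$ and $|D^\alpha\phi_i|\le C_\alpha\ell_i^{-|\alpha|}$.

Let $V$ be spanned by the products of the $\phi_i$ with polynomials of degree less than $2m$. There are $O(\ell^{1-d})$ cubes at each dyadic scale $\ell$. Since $d\ge2$, it follows that $\dim V\le C_0\rho^{1-d}$. Define the seminorm
$$b(\mu)=\min_{v\in V}\|(I-S_\lambda)(\mu-v)\|_n.$$

First let $\mu\in H^{2m}$, and let $q_i$ be its approximating polynomial on $\Delta_i$ from Lemma 1. On $\Omega$,
$$\mu-\sum\phi_iq_i=\sum\phi_i(\mu-q_i)=\mu_0+\mu_1,$$
where $\mu_0$ collects the terms with $\Delta_i\subset\Omega$. The other cubes have side $O(\rho)$. Leibniz's rule gives
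$$|\mu_0|_{2m}\le C|\mu|_{2m},\qquad \|\mu_1\|_{H^l}\le C\rho^{2m-l}|\mu|_{2m}\quad(l=m,m+1).$$
Apply Lemma 8(i) and (ii) to $\mu_0$, with $\bar f=\mu_0$, and Lemma 8(iii) to $\mu_1$. We obtain
$$b(\mu)\le C(h^{2m}+h^{m+1/2}\rho^{m-1/2})|\mu|_{2m}\le Ch^{m+1/2}\rho^{m-1/2}|\mu|_{2m}. \tag{16}$$

Now let $\mu\in H^s$. Apply (16) to the part of $\mu$ with frequencies $|\xi|\le1/\rho$. Apply Lemma 8(iii) to each part with $2^l/\rho<|\xi|\le2^{l+1}/\rho$, $l\ge0$. Because $s>m+\frac12$,
$$b(\mu)\le Ch^{m+1/2}\rho^{s-m-1/2}\Big(1+\sum_{l\ge0}2^{-l(s-m-1/2)}\Big)\|\mu\|_{H^s}\le Ch^{m+1/2}\rho^{s-m-1/2}\|\mu\|_{H^s}.$$
For $\rho=1$ the same bound holds with $V=\{0\}$, since Lemma 8(iii) then covers the low frequencies too. Use this choice if $r<C_0$. Otherwise take $\rho=\max\{(C_0/r)^{1/(d-1)},n^{-1/(2s+d)}\}$.

In both cases $\dim V\le r$, and Lemma 7 gives ${\rm tr}\,S_\lambda^2+\dim V\le Ch^{-d}$. The upper bound follows from (5) and (14).

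*Lower bound.* Let $\rho=c_0(r+1)^{-1/(d-1)}$ with $c_0$ small. If $\rho\le C_1n^{-1/(2s+d)}$, the assertion follows from the minimax bound in Theorem 2. We may therefore assume the opposite inequality. By (14), taking $C_1$ large makes $h/\rho$ smaller than any prescribed constant.

After a rotation, $\Omega$ is given near a boundary point by $z>0$, where $z=t_d-\varphi(t')$, $t=(t',t_d)$ and $\varphi$ is smooth. Choose $r+1$ disjoint balls of radius $\rho$ in the $t'$ patch, with centres $t'_0,\dots,t'_r$. Let $\zeta\ne0$ be smooth and supported in the unit ball of $\mathbb R^{d-1}$. Let $\zeta_0$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. Consider the $(r+1)$-dimensional space of functions
$$\mu=z^m\zeta_0(z/\rho)\Psi(t'),\qquad \Psi(t')=\sum_{i=0}^r\alpha_i\,\zeta\big((t'-t_i')/\rho\big),$$
and put $Z=\rho^{d-1}\sum\alpha_i^2\asymp\int\Psi^2$. Differentiation gives $|\mu|_l^2\le C\rho^{2m+1-2l}Z$ for integers $0\le l\le 2m$. By Hölder's inequality,
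$$\|\mu\|_{H^s}^2\le C\rho^{2m+1-2s}Z. \tag{17}$$

The function $f=\mu1_{\{z>0\}}$ belongs to $H^m$ and agrees with $\mu$ at the design points. We estimate $G$ for this function at two scales.

Take $v=\zeta_1(z/h)\Psi(t')$, where $\zeta_1$ is smooth, supported in $[-1,1]$, and has $\zeta_1^{(m-1)}(0)=1$. Over the $i$th ball, for $0<z<h$,
$$\begin{aligned}\nabla^mf&=m!\,\Psi\,(\nabla z)^{\otimes m}+O(|\alpha_i|h/\rho),\\ h^m\nabla^mv&=\zeta_1^{(m)}(z/h)\,\Psi\,(\nabla z)^{\otimes m}+O(|\alpha_i|h/\rho).\end{aligned}$$
Here $|\nabla z|\ge1$ depends only on $t'$. Integration in $z$ yields
$$\langle f,v\rangle_m=-m!\,h^{1-m}\int\Psi^2|\nabla z|^{2m}dt'+O(h^{2-m}Z/\rho).$$
Thus $|\langle f,v\rangle_m|\ge ch^{1-m}Z$. The bound on cube counts in Lemma 8 gives $\|v\|_n^2\le ChZ$, and differentiation gives $\lambda|v|_m^2\le ChZ$. Hence
$$G_\lambda(f)\ge c_2hZ. \tag{18}$$

Next let $h'=\kappa h$ with $0<\kappa<1$, and let $\lambda'=(h')^{2m}$. The function $\bar f=\{1-\zeta_0(z/h')\}f$ is smooth and supported in $\Omega$. It satisfies $|f-\bar f|_m^2\le Ch'Z$ and $|\bar f|_{2m}^2\le C(h')^{1-2m}Z$. By Lemma 8(ii),
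$$G_{\lambda'}(f)\le C_2\kappa hZ, \tag{19}$$
with $C_2$ independent of $\kappa$. Fix $\kappa\le c_2/(2C_2)$. Lemma 8(i) and (17)–(19) give, throughout our space,
$$\|(I-S_\lambda)\mu\|_n^2\ge ch^{2m+1}Z\ge ch^{2m+1}\rho^{2s-2m-1}\|\mu\|_{H^s}^2.$$

This inequality persists for larger smoothing parameters. For all of these, ($*$) and (14) show that every correction of rank at most $r$ leaves squared bias at least $c/(nh^d)$. For smaller smoothing parameters the variance is at least $\sigma^2n^{-1}{\rm tr}\,S_\lambda^2\ge c/(nh^d)$, by Lemma 7. ∎

The regressors used in the upper bound occupy all scales between $\rho$ and the diameter of $\Omega$. Like the univariate correction analysed by Kim (1998), they affect the fit in the interior as well as at the boundary.

## 5. Lemmas

The first lemma is standard (Birman and Solomyak 1967; Dupont and Scott 1980). In it, $|f|_{s,\Delta}$ is the Sobolev–Slobodeckij seminorm on a cube $\Delta$. For disjoint cubes, $\sum_\Delta|f|_{s,\Delta}^2\le C|f|_s^2$.

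**Lemma 1.** *Let $s>d/2$, let $\Delta$ be a cube of side $\ell$, and let $f\in H^s(\Delta)$. There is a polynomial $q$ of degree less than $s$ with*
$$\sup_\Delta|f-q|^2\le C\ell^{2s-d}|f|_{s,\Delta}^2.$$
*For integer $s$ one may also require $|f-q|_{l,\Delta}\le C\ell^{s-l}|f|_{s,\Delta}$ for $l=0,\dots,s$.*

**Lemma 2.** *Let a cube $B$ of side at least one be divided into cubes $\Delta$ of side $\delta\le1$. Let $\nu$ be any finite measure and let $w>0$.*

*(i) If $\nu(\Delta)\ge w\delta^d$ for all $\Delta$, and $\delta\le\delta_0(m,d)$, then*
$$\|v\|_{H^m(B)}^2\le C\Big(w^{-1}\int_Bv^2d\nu+|v|_{m,B}^2\Big).$$

*(ii) If $|\nu(\Delta)-w\delta^d|\le w\delta^{d+1}$ for all $\Delta$, then*
$$\Big|\int_Bfv\,d\nu-w\int_Bfv\,dx\Big|\le Cw\delta\|f\|_{H^m(B)}\|v\|_{H^m(B)}.$$

**Proof.** Scaling the Sobolev inequality gives ${\rm osc}_\Delta v\le C\delta^{-d/2}\sum_{l=1}^m\delta^l|v|_{l,\Delta}$. Hence
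$$\sum_\Delta\delta^d({\rm osc}_\Delta v)^2\le C\delta^2\|v\|_{H^m(B)}^2,\qquad\sum_\Delta\delta^d\sup_\Delta v^2\le C\|v\|_{H^m(B)}^2 .$$
Under the hypothesis of (i) we get $\int_Bv^2dx\le2w^{-1}\int_Bv^2d\nu+C\delta^2\|v\|^2_{H^m(B)}$. Insert this in $\|v\|_{H^m(B)}^2\le C(\int_Bv^2dx+|v|_{m,B}^2)$ and absorb the term containing $\delta^2$.

In (ii), the error on $\Delta$ is at most $Cw\delta^d\{\delta\sup_\Delta|fv|+{\rm osc}_\Delta(fv)\}$. Sum over $\Delta$ and use the Cauchy–Schwarz inequality. ∎

Define $p_n(t)=p_B$ if $t/h$ lies in a regular block $B$, and $p_n(t)=0$ otherwise.

**Lemma 3.** *Let $h\to0$ with $nh^d\to\infty$. There are nonrandom $j_n\to\infty$, $k_n\in[j_n,n]$ and $a_n\to p_*$, with $k_na_n$ a positive integer and $h\le\delta^2$ for large $n$, such that*
$$\dim V=o_P(N),\qquad\int\min(1,|p_n-p|)\,dt=o_P(1).$$
*Moreover, $\int p_n^\gamma\to\int p^\gamma$ in probability for $0<\gamma<1$.*

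**Proof.** At first fix $j$ and a large $k$, and put $a=\max(1,\lceil kp_*\rceil-1)/k$. Let
$$X_k=\{p>0\}\setminus\{a<p<k\}.$$
As $k\to\infty$ we have $a\to p_*$ and ${\rm vol}(X_k)\to0$.

Consider cubes $\Delta$ of fixed side within a fixed distance of $t/h$. By Lebesgue's differentiation theorem for measures, the mean of $\nu(\Delta)/{\rm vol}(\Delta)$ tends to $p(t)$ for almost every $t$. Its variance is then $O(1/(nh^d))$, so
$$\nu(\Delta)/{\rm vol}(\Delta)\to p(t)\quad\text{in probability}. \tag{20}$$
For almost every $t$, therefore, the block containing $t/h$ is regular with probability tending to one if $a<p(t)<k$, and irregular with probability tending to one if $p(t)=0$. Also $p_n(t)\to p(t)$ in probability for almost every $t\notin X_k$. Dominated convergence gives
$$\limsup_n{\rm E}\int\min(1,|p_n-p|)\le{\rm vol}(X_k). \tag{21}$$

Let $n_\ell$ be the number of cubes of side $\ell$ split in Step 3. By (6), the total mass of $\nu'$ is at most $N+Ck\delta N\le CN$. Counting by volume and by mass, we find
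$$n_\ell/N\le C\min(\ell^{-d},j\ell^{1/j}), \tag{22}$$
which is summable over dyadic $\ell$.

Fix $\ell$ and take $k$ so large that $\ell\le1/\delta$. A split cube either meets a margin, or lies in an irregular block and has $\nu$-mass above a positive number depending only on $j$ and $\ell$. Cubes of the first kind have total volume $O(\delta N)$. By (20), for almost every $t\notin X_k$, the probability that $t/h$ lies in a cube of the second kind tends to zero. Thus
$$\limsup_n{\rm E}\,n_\ell/N\le\ell^{-d}\{C\delta+{\rm vol}(X_k)\}.$$
For large $n$,
$$\dim V\le j^d\Big(1+2^d\sum_\ell n_\ell+C2^{-kd}N\Big).$$
In view of (22), $\limsup_n{\rm E}\dim V/N$ tends to zero as $k\to\infty$ with $j$ fixed.

Choose $k(j)\ge j$ so that this limit superior and the right side of (21) are below $1/j$. Then let $j_n\to\infty$ slowly enough, with $k_n=k(j_n)$. The last assertion follows by uniform integrability, because the $p_n$ are supported in a fixed cube and $\int p_n\le1$. ∎

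Lemmas 4–7 use these sequences, the scaled variable and the notation introduced in the proof of Theorem 1. In them $n$ is large, $s>d/2$ and $0<\theta\le1$.

**Lemma 4.**

*(i) For $g\in\mathcal G$, $\|Ug\|_{\nu_\theta}\le(1+\tau_k)\|g\|_\theta$ and $\|Ug\|_{s,h}\le(1+\tau_k)[g]_s$.*

*(ii) If a set $\mathcal A$ of modes is closed under $\xi\mapsto-\xi$, its span has a subspace of dimension at least $(1-\tau_k)|\mathcal A|$ on which $\|Ug\|_{\nu_\theta}\ge(1-\tau_k)\|g\|_\theta$ for every $\theta$.*

*(iii) For fixed $u>0$, the number of modes in $B$ with $|\xi|^{2s}\le up_B^\theta$ is*
$$(1+o(1))\,\gamma_d\,(up_B^\theta)^{d/(2s)}\,{\rm vol}(B),$$
*uniformly over regular blocks.*

**Proof.** By Parseval's identity, $\|\chi_Bg_B\|_{H^m(B)}\le CL^m\|g_B\|_{L^2(B)}$. Lemma 2(ii) therefore gives
$$\Big|\|Ug\|_{\nu_\theta}^2-\sum_Bp_B^\theta\int_B\chi_B^2g_B^2\Big|\le\tau_k\|g\|_\theta^2. \tag{23}$$
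This proves the first part of (i).

Each derivative of $\chi_B$ contributes a factor $\delta$, so Leibniz's rule gives $|Ug|_l\le(1+\tau_k)[g]_l$ for integers $0\le l\le\lceil s\rceil$. Interpolation between weighted $L^2$ spaces extends this to $l=s$. Finally, $h^s|Ug|_0\le(\delta^2L)^s[g]_s\le\tau_k[g]_s$.

For (ii), note that complex exponentials have constant modulus. On the span of the modes of $\mathcal A$ in $B$, the trace of $\int_B(1-\chi_B^2)g_B^2$ relative to $\int_Bg_B^2$ is thus at most $C\delta$ times the dimension. At most a fraction $C\delta^{1/2}$ of the eigenvalues can exceed $\delta^{1/2}$. Discard the corresponding eigenvectors in every block and apply (23).

Part (iii) counts lattice points in a ball, outside the ball of radius $1/L$. The outer radius is at least $(u/k)^{1/(2s)}$, and both $1/L$ and the lattice spacing are negligible beside it. ∎

**Lemma 5.** *For every $f\in H^s(\mathbb R^d)$ there are $v\in V$ and $g\in\mathcal G$ with*
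$$[g]_s\le|f|_s,\qquad\|f-v-Ug\|_{\nu^+}\le o(1)|f|_s.$$
*The $o(1)$ is uniform in $f$ and in the design.*

**Proof.** Let $\phi$ be smooth and radial, with $0\le\phi\le1$, $\phi=1$ for $|\xi|\le1$ and $\phi=0$ for $|\xi|\ge2$. Split $f=f_0+f_1+f_2$ by the multipliers
$$\phi(L\xi),\qquad\phi_1(\xi)=\phi(\xi/L)-\phi(L\xi),\qquad1-\phi(\xi/L).$$
We treat the four terms of $f=(1-\chi)f+\chi f_0+\chi f_2+\chi f_1$ in turn. Note that a unit grid cube in a regular block has $\nu^+$-mass at most $2k^2$.

For large $j$ we have $j>s$ and $1/j\le2s-d\le j$. Every cube of $\mathcal P$ then satisfies $\nu'(\Delta)\ell^{2s-d}\le1/j$. By Lemma 1, the squared distance from $(1-\chi)f$ to $V$ is at most $C|f|_s^2/j$.

Fix an integer $l>2s$, and apply Lemma 1 with order $l$ to $f_0$ on the cubes of side $2^k$. Once $j\ge l$, the squared distance from $\chi f_0$ to $V$ is at most
$$Ck^24^{kl}|f_0|_l^2\le Ck^24^{kl}L^{2s-2l}|f|_s^2=Ck^24^{-k(l-2s)}|f|_s^2.$$

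Fix $s'\in(d/2,s)$. The Sobolev inequality on unit cubes gives
$$\|\chi f_2\|_{\nu^+}^2\le Ck^2\|f_2\|_{H^{s'}}^2\le Ck^2L^{-2(s-s')}|f|_s^2 .$$

It remains to approximate $\chi f_1$. Put $w=|D|^sf$, so that $f_1=\Phi*w$ with $\hat\Phi=\phi_1|\xi|^{-s}$. Let $w_B$ be the periodic extension of the restriction of $w$ to $B$, and set $g_B=\Phi*w_B$. Then $g\in\mathcal G$ and
$$[g]_s^2\le\sum_B\int_Bw^2\le|f|_s^2.$$
On the support of $\chi_B$ we have $f_1-g_B=\Phi_1*(w-w_B)$, where $\Phi_1(x)=\Phi(x)1_{\{|x|\ge1/\delta\}}$.

Integration by parts gives $|\Phi(x)|\le CL^C|x|^{-d-1}$. Hence $\Phi_2(x)=\sup_{|z|\le\sqrt d}|\Phi_1(x+z)|$ has $L^1$ norm at most $\tau_k$. On a unit cube, the supremum of $|\Phi_1*(w-w_B)|$ is at most the infimum of $\Phi_2*(|w|+|w_B|)$. Young's inequality, on $\mathbb R^d$ for $w$ and on the torus for each $w_B$, now gives
$$\|\chi f_1-Ug\|_{\nu^+}^2\le Ck^2\|\Phi_2\|_{L^1}^2\int w^2\le\tau_k|f|_s^2 .$$
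All four errors are $o(1)|f|_s$. ∎

**Lemma 6.** *For every filter $F$ and every $g\in\mathcal G$,*
$$\|F(T)Ug-UF(\Lambda)g\|_\nu\le\tau_k\|g\|_1 .$$

**Proof.** Write $\mathcal L=(-\nabla^2)^m$ and $\mathcal E(f,v)=\int fv\,d\nu_\theta+\langle f,v\rangle_m$. By Lemma 2(i),
$$\sum_B\|v\|_{H^m(B)}^2\le Ck\,\mathcal E(v,v).$$
Let $\tilde g=\Lambda g$, so that $\mathcal L\tilde g_B=p_B^\theta(g_B-\tilde g_B)$. Integrate by parts, discard the terms containing derivatives of $\chi_B$, and then use Lemma 2(ii). Up to errors bounded by $\tau_k\|g\|_1\mathcal E(v,v)^{1/2}$, the three quantities
$$\langle U\tilde g,v\rangle_m,\qquad\sum_Bp_B^\theta\int_B\chi_B(g_B-\tilde g_B)v\,dx,\qquad\int(Ug-U\tilde g)v\,d\nu_\theta$$
are equal.

The weighted spline $f$ fitted to $Ug$ satisfies $\mathcal E(f,v)=\int(Ug)v\,d\nu_\theta$ for every $v$. Hence
$$|\mathcal E(f-U\tilde g,v)|\le\tau_k\|g\|_1\mathcal E(v,v)^{1/2}.$$
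Taking $v=f-U\tilde g$ gives $\|S^\omega Ug-U\Lambda g\|_{\nu_\theta}\le\tau_k\|g\|_1$.

The weight $\omega$ is constant on blocks, so multiplication by its powers commutes with $U$ and $\Lambda$. It follows that $\|TU-U\Lambda\|\le\tau_k$, as an operator from $(\mathcal G,\|\cdot\|_1)$ to $(\mathbb R^n,\|\cdot\|_\nu)$. Since $T$ and $\Lambda$ are self-adjoint, Duhamel's formula gives
$$\|e^{izT}U-Ue^{iz\Lambda}\|\le|z|\tau_k\qquad(z\in\mathbb R).$$

Extend $F$ to a compactly supported function on $\mathbb R$ that is Hölder continuous with exponent $\alpha$. Let $F^\eta$ be its mollification at scale $\eta$. Then $\|F-F^\eta\|_\infty\le C\eta^\alpha$ and $\int|z||\widehat{F^\eta}(z)|dz\le C\eta^{-2}$. By Fourier inversion and Lemma 4(i),
$$\|F(T)U-UF(\Lambda)\|\le C(\eta^\alpha+\eta^{-2}\tau_k).$$
Take $\eta=\tau_k^{1/3}$. A positive power of a quantity of type $\tau_k$ is of the same type. ∎

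**Lemma 7.**

*(i) For fixed $u>0$ there is a space of smooth, compactly supported functions on which $\|f\|_{s,h}^2\le u\|f\|_{\nu_\theta}^2$, and whose dimension is at least*
$$N\Big\{\gamma_du^{d/(2s)}\int p^{\theta d/(2s)}-o_P(1)\Big\}.$$

*(ii) For every filter, ${\rm tr}\,F(T)\le CN$ and $\sigma^2{\rm tr}\,F(T)^2=(K_2+o_P(1))N$.*

**Proof.** For (i), apply Lemma 4 to the modes with $|\xi|^{2s}\le u'p_B^\theta$, where $u'<u$. On their span $[g]_s^2\le u'\|g\|_\theta^2$. Count them using Lemma 3 and the identity $\sum_Bp_B^\gamma{\rm vol}(B)=N\int p_n^\gamma$. Then let $u'\uparrow u$.

For (ii), write the nonzero eigenvalues of $T$ as $1/(1+u_i)$, and let $\mathcal N(u)$ count those with $u_i\le u$. The $u_i$ are the eigenvalues, relative to $\|\cdot\|_{\nu_\theta}^2$, of the least value of $|f|_m^2$ over interpolants. By the min-max principle, $\mathcal N(u)\le\dim W$ whenever there is $u'>u$ such that
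$$\min_{v\in W}\|f-v\|_{\nu_\theta}^2\le|f|_m^2/u'\quad\text{for all }f\text{ with }|f|_m<\infty. \tag{24}$$

Fix $u''>u'>u$. Let $W$ be the sum of $V$ and the image under $U$ of the span of the modes with $|\xi|^{2m}\le u''p_B^\theta$. On the span of the other modes, $\|g\|_\theta^2\le[g]_m^2/u''$. Lemma 5 with $s=m$ and Lemma 4(i) therefore give (24) for $f\in H^m$.

Any $f$ with $|f|_m<\infty$ is a limit in this seminorm of smooth compactly supported functions (Wendland 2005, Theorem 10.40). By Lemma 1, the convergence is uniform on the design modulo polynomials of degree less than $m$, and these lie in $V$. So (24) holds in general. Counting modes for the upper bound, and using (i) with $s=m$ for the lower bound, we obtain
$$\mathcal N(u)/N\to\gamma_du^{d/(2m)}\int p^{\theta d/(2m)}\quad\text{in probability}. \tag{25}$$

We also need a bound that is uniform in $u$. The total mass of $\nu_\theta$ is at most $CN$, because $p_B^\theta\le1+p_B$. Split cubes as in Step 3, now as long as $\nu_\theta(\Delta)\ell^{2m-d}>c/u$. At most $CN\min(\ell^{-d},u\ell^{2m-d})$ cubes of side $\ell$ are split, and the sum over dyadic $\ell$ is at most $CNu^{d/(2m)}$. For small $c$, Lemma 1 shows that the piecewise polynomials on this partition satisfy (24). Hence
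$$\mathcal N(u)\le C(1+Nu^{d/(2m)}). \tag{26}$$
Since $F(1/(1+u))\le C/(1+u)$ and $d<2m$, both assertions in (ii) follow by integrating against $d\mathcal N$ and using (25) and (26). ∎

The next lemma uses the original variable and the notation (15). Let $\Omega^h$ be the set of points within distance $h$ of $\Omega$. Part (iii) is a smoothing version of Johnson's (2001) estimate for interpolation.

**Lemma 8.** *Let $P$ be as in Theorem 3, and let $\lambda=h^{2m}$ with $h\to0$ and $nh^d/\log n\to\infty$. With probability tending to one, every grid cube of side $h$ contains at most $Cnh^d$ design points, and the following statements hold for all $f$ with $|f|_m<\infty$. The constants depend only on $\Omega$, $P$ and $m$.*

*(i) For $0<\lambda'<\lambda$,*
$$\lambda'\{G_\lambda(f)-G_{\lambda'}(f)\}\le\|(I-S_\lambda)f\|_n^2\le\lambda G_\lambda(f).$$

*(ii) If $\langle\bar f,v\rangle_m=0$ for every $v$ vanishing on $\Omega^h$, then*
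$$G_\lambda(f)\le2|f-\bar f|_m^2+C\lambda|\bar f|_{2m}^2 .$$

*(iii) If $f\in H^{m+1}$, then $\|(I-S_\lambda)f\|_n^2\le Ch^{2m+1}\|f\|_{H^m}\|f\|_{H^{m+1}}$.*

**Proof.** Let $f_\lambda$ be the spline fitted to $f$, and put $e=f-f_\lambda$. In terms of the bilinear form of $E_\lambda$, the normal equations read $E_\lambda(e,v)=\lambda\langle f,v\rangle_m$. They imply
$$E_\lambda(e)=\lambda G_\lambda(f),\qquad\min_w\{\lambda^{-1}\|f-w\|_n^2+|w|_m^2\}=|f|_m^2-G_\lambda(f).$$
The first identity gives the upper bound in (i). Using $f_\lambda$ as a competitor in the minimization for $\lambda'$ gives $G_\lambda(f)-G_{\lambda'}(f)\le(1/\lambda'-1/\lambda)\|e\|_n^2$, and hence the lower bound.

Fix a dyadic $\delta_0$ as in Lemma 2(i). By Chernoff's inequality, with probability tending to one, every grid cube of side $\delta_0h$ contains at most $Cnh^d$ points, and those inside $\Omega$ contain at least $cnh^d$. After scaling, Lemma 2(i) bounds by $CE_\lambda(v)$ the integral of $v^2$ over the grid cubes of side $h$ inside $\Omega$. The set $\Omega^h$ is covered by boundedly overlapping cubes of side $Ch$, each containing one of these interior cubes. Lemma 1 and the equivalence of norms on polynomials give
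$$\int_{\Omega^h}v^2\le CE_\lambda(v). \tag{27}$$

Under the hypothesis of (ii), $\mathcal L\bar f$ vanishes outside $\Omega^h$. Multiplying $v$ by a compactly supported cutoff equal to one on $\Omega^h$ does not change $\langle\bar f,v\rangle_m$. Therefore $\langle\bar f,v\rangle_m=\int_{\Omega^h}(\mathcal L\bar f)v$. Combine (27) with $|\langle f-\bar f,v\rangle_m|\le|f-\bar f|_m|v|_m$ to obtain (ii).

For (iii), let $f^e$ minimize $|\cdot|_m$ among the functions equal to $f$ on $\Omega$. Then $|f^e|_m\le|f|_m$, and $\langle f^e,v\rangle_m=0$ whenever $v$ vanishes on $\Omega$. On each side of $\partial\Omega$, $\nabla^mf^e$ belongs to $H^1$ with norm at most $C\|f\|_{H^{m+1}}$. Inside a large ball this is Corollary 2.4 of Löhndorf and Melenk (2017). Outside the ball it follows from interior estimates for $\mathcal Lf^e=0$.

For $w\in H^1(\mathbb R^d)$ and small $z$, both $\|w(\cdot+z)-w\|_{L^2}^2$ and the integral of $w^2$ over the $|z|$-neighbourhood of $\partial\Omega$ are at most $C|z|\|w\|_{L^2}\|w\|_{H^1}$. The latter bound is the multiplicative trace inequality. Apply these bounds to Sobolev extensions of the two pieces of $\nabla^mf^e$. With $Y=\|f\|_{H^m}\|f\|_{H^{m+1}}$, we get
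$$\|\nabla^mf^e(\cdot+z)-\nabla^mf^e\|_{L^2}^2\le C|z|Y.$$
Let $\bar f$ be the convolution of $f^e$ with a smooth mollifier of radius $h$. The derivatives of the mollifier have integral zero, so the last display gives
$$|f^e-\bar f|_m^2\le ChY,\qquad|\bar f|_{2m}^2\le Ch^{1-2m}Y.$$
Also $\bar f$ satisfies the hypothesis of (ii). Thus $G_\lambda(f^e)\le ChY$. Since $f^e=f$ at the design points, (i) completes the proof. ∎

The last lemma is a simple form of the argument of Li (1986).

**Lemma 9.** *Condition on the design. Let $\hat H$ minimize (10) over a nonempty family of at most $n^C$ matrices with $\|I-H\|\le1$ and $|{\rm tr}\,H|\le\sqrt n$. For each $\eta>0$ and all large $n$, uniformly in $\mu$,*
$${\rm E}\|\hat Hy-\mu\|_n^2\le(1+\eta)\min_H{\rm E}\|Hy-\mu\|_n^2+C_\eta\sigma^2\frac{\log n}{n}.$$

**Proof.** Use the Euclidean norm. Put $b=(I-H)\mu$, $\ell_H=\|Hy-\mu\|^2$ and $r_H={\rm E}\,\ell_H=\|b\|^2+\sigma^2{\rm tr}\,H^TH$. Then
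$$\|y-Hy\|^2=\|\epsilon\|^2+\ell_H+2b^T\epsilon-2\epsilon^TH\epsilon .$$
By the tail bounds for Gaussian linear and quadratic forms and a union bound, there is a random variable $Z\ge1$ with ${\rm E}Z\le C\log n$ such that, for every $H$ in the family,
$$|\ell_H-r_H|+|b^T\epsilon|+|\epsilon^TH\epsilon-\sigma^2{\rm tr}\,H|\le C(\sigma\sqrt{r_HZ}+\sigma^2Z),$$
and $\big|\|\epsilon\|^2-n\sigma^2\big|\le C\sigma^2(\sqrt{nZ}+Z)$.

Multiply the residual sum of squares by $(1-n^{-1}{\rm tr}\,H)^{-2}=1+2n^{-1}{\rm tr}\,H+O(1/n)$. The two terms $\pm2\sigma^2{\rm tr}\,H$ cancel, leaving
$$n\,{\rm GCV}(H)=\|\epsilon\|^2+r_H+O(n^{-1/2}r_H+\sigma\sqrt{r_HZ}+\sigma^2Z).$$
It follows that $\ell_{\hat H}\le(1+\eta)\min_Hr_H+C_\eta\sigma^2Z$ for large $n$. Take expectations and divide by $n$. ∎
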